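# The Price of Monotonicity in the Linear-Quadratic GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

A triangular system can be solved one unknown at a time, or all at once if its early equations are weighted far more heavily than its late ones. We show that monotone training of a basic Generative Adversarial Network (GAN) must pay one of these two costs. Gemp and Mahadevan solve the $N$-dimensional Wasserstein Linear-Quadratic GAN by learning its Cholesky generator in $N+1$ monotone stages. We determine how far this count can be reduced by any maps that are polynomial in the data covariance and satisfy the Minty condition. With maps of degree $d$ and no assumption on the covariance, $\Theta(\lceil N/d\rceil)$ stages are necessary and sufficient to train the generator's entries. If the spectrum of the covariance lies in a sufficiently wide fixed interval, one stage suffices, but the optimal condition number with $s$ stages is exponential in $N/s$. This remains true when the mean and variances are supplied for free.

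## 1 Introduction

Gradient methods are easiest to analyze when the direction they follow never points away from the solution. Convex functions have this property, and so do monotone games. When a game lacks it, one can either replace its vector field by a better one or split the game into smaller games and solve them in turn.

Gemp and Mahadevan [9] use both remedies on the Linear-Quadratic GAN (LQ-GAN). Their modified field, *Crossing-the-Curl*, is applied to the mean, then to the variances, and then to each row of a triangular generator. The resulting stochastic rate is $\mathcal O(N/k)$ after $k$ iterations, where the factor $N$ counts the stages. They also show that a three-parameter family of fields fails to make the full system quasimonotone. This leaves open whether a better field could merge most of the stages.

We answer this question for all fields that depend polynomially on the covariance. Their dependence on the players' parameters may be any locally Lipschitz function. Our contributions are the following (proofs are in the Appendix):

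- A trade-off between the number of stages and the degree of the maps, tight up to a constant factor, and up to one stage for strictly monotone affine maps.
- An exponential lower bound on the condition number when stages are merged, even for well-conditioned data, and a corresponding lower bound on the running time of extragradient.
- Strongly monotone maps that match this exponential dependence for every number of stages, and a dimension-free one-stage map for nearly isotropic data.

## 2 Generative Adversarial Networks

A GAN [10] fits a generator to data through a minimax game against a discriminator. The case of a linear generator and a quadratic discriminator was studied by Nagarajan and Kolter [17], who examined local stability, and by Feizi et al. [6], who related its solutions to principal components. Crossing-the-Curl was also found by Balduzzi et al. [1], under the name Symplectic Gradient Adjustment.

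Later work obtains global guarantees from *hidden* structure, where a game becomes monotone after a nonlinear change of variables [8, 19]. Sakos et al. [19], for example, precondition the gradient so that a distance in the hidden variables decreases. Their results do not assert that the preconditioned field is monotone in the original parameters.

The negative results closest to ours are those of [9], which concern specific fields. We know of no earlier lower bound on the number of stages, or on conditioning, that holds for all preconditioners.

## 3 Monotone Equilibrium Dynamics

Let $F$ be a map on a convex set $\mathcal X$, with $F(x^*)=0$. It is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. It is *strictly* monotone if the inequality is strict for $x\ne x'$, and *strongly* monotone with modulus $\alpha>0$ if the left side is at least $\alpha\|x-x'\|^2$.

Our lower bounds use only the Minty condition, called condition (B) in Section 6 of [9]:

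$$\langle F(x),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{B}$$

Monotone and pseudomonotone maps satisfy (B). So do quasimonotone maps, provided that $x^*$ is interior and the Jacobian there is invertible (Appendix A.1).

## 4 The Stagewise Linear-Quadratic GAN

The generator is $z\mapsto Az+b$, where $A$ is lower triangular with positive diagonal. The discriminator is $y\mapsto y^\top W_2y+w_1^\top y$. For data with mean $\mu$ and covariance $\Sigma$, the equilibrium is

$$W_2=0,\qquad w_1=0,\qquad b=\mu,\qquad A=\operatorname{chol}(\Sigma),$$

where $\operatorname{chol}$ denotes the Cholesky factor. We take $N\ge2$ and $d\geq1$, and supply $\mu$ for free. Let

$$\mathcal C_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\},$$

and let $\mathcal C_\infty$ contain all positive definite matrices.

We consider two kinds of procedure. In a **direct** procedure, the trainable entries are all $A_{il}$ with $i\ge l$. A **variance-first** procedure is also given the diagonal of $\Sigma$. Its trainable entries are those with $i>l$, and it recovers the diagonal from $A_{ii}^2=\Sigma_{ii}-\sum_{l<i}A_{il}^2$.

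The *history* consists of the free information and the exact values of the entries learned so far. A covariance in $\mathcal C_\kappa$ is *consistent* if it agrees with the history.

**Definition.** A *stage of degree $d$* chooses, as an arbitrary function of the history, a set $T$ of new trainable entries, a convex domain $\mathcal X=\mathcal Y\times\mathbb R^q$ with $\mathcal Y\subseteq\mathbb R^T$, and a map $F(x;\Sigma)\in\mathbb R^T\times\mathbb R^q$ such that:

1. For every $x\in\mathcal X$, $F(x;\cdot)$ is a polynomial of degree at most $d$ in the entries of $\Sigma$.
2. For every consistent $\Sigma$, the map $F(\cdot;\Sigma)$ is locally Lipschitz, has the unique zero $x^*(\Sigma)=(\operatorname{chol}(\Sigma)_T,0)\in\mathcal X$, and satisfies (B).

The stage adds $\operatorname{chol}(\Sigma)_T$ to the history. An *$s$-stage procedure* learns all trainable entries in at most $s$ stages, for every $\Sigma\in\mathcal C_\kappa$.

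The factor $\mathbb R^q$ holds the discriminator and any other variables whose equilibrium values are already known. Stages need not follow rows or columns, and they may be chosen adaptively.

The *condition number* of a stage is $L/m$, where

$$L=\sup_\Sigma\operatorname{Lip}F(\cdot;\Sigma),\qquad m=\inf_{\Sigma,\ x\ne x^*(\Sigma)}\frac{\|F(x;\Sigma)\|}{\|x-x^*(\Sigma)\|},$$

and $\Sigma$ ranges over consistent covariances. The constant $m$ is at least any uniform modulus of strong monotonicity, and it can also be positive for purely rotational fields. We write $\chi$ for the supremum of the condition numbers over all stages and histories.

The LQ-GAN's gradient field is affine in $\Sigma$, and its Jacobian does not depend on $\Sigma$. Multiplying this field by any matrix function of $x$ therefore gives a map of degree one. This covers Crossing-the-Curl, the family $F_{lin}$ of [9], and their rescalings. The row stages of Algorithm 1 in [9] form a variance-first procedure with $d=1$, $s=N-1$ and $\chi\le\kappa^2$.

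## 5 Trading One Column for Another

The obstruction already appears in a subsystem with three unknowns. Suppose the true generator is

$$B=\begin{bmatrix}1&0&0\\ \alpha&1&0\\ \beta&\gamma&1\end{bmatrix},\qquad\text{so that}\qquad \Sigma_{21}=\alpha,\quad\Sigma_{31}=\beta,\quad\Sigma_{32}=\alpha\beta+\gamma.$$

A learner at $A=I$ who sees $\Sigma_{32}>0$ is inclined to increase $A_{32}$. This is the wrong direction if the correlation comes from the first column and $\gamma<0$. To satisfy (B), progress in the first column must outweigh the mistake in the second.

For an affine map, let $q_{il}$ be the coefficient of $\Sigma_{il}$ in the update of $A_{il}$ at $A=I$. Averaging (B) over sign changes gives

$$q_{21}\alpha^2+q_{31}\beta^2+q_{32}\gamma(\alpha\beta+\gamma)\ge0.\tag{1}$$

Taking $\alpha=\beta=t$ and $\gamma=-t^2/2$ yields $q_{32}\le4(q_{21}+q_{31})/t^2$. If $t$ can be arbitrarily large, the later entry cannot receive positive weight.

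**Theorem 1.** *On $\mathcal C_\infty$, every direct procedure of degree one with strictly monotone maps needs at least $N-1$ stages. There is such a procedure with $N$ stages.* See Appendix A.2.

### 5.1 Discussion & Relation to Other Methods

For bounded $t$, inequality (1) suggests that the weights must decay geometrically along the columns. A general lower bound needs more, because a map may contain higher powers of $\Sigma$ or rotate rapidly between generator and discriminator. We construct nearly equal covariances whose factors differ in any prescribed later off-diagonal entry. Testing (B) on both sides of a base point then controls the whole field, including its rotational part.

Related questions arise in property elicitation. Maps satisfying a strict form of (B) correspond to oriented identification functions [7]. Casalaina-Martin et al. [3] trade the number of reported parameters against the number of observations, which acts as a polynomial degree. Their lower bounds use the geometry of exact level sets. Here we need a quantitative estimate that can be repeated along the columns, since admissible one-stage maps do exist whenever $\kappa<\infty$.

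Our bounds concern training through condition (B) in the parameterization of [9]. They do not make Gaussian estimation hard. One can store an estimate of $\Sigma$ and factor it, or optimize over a factor of $\Sigma^{-1}$, in which the log-likelihood is concave [2]. Dynamics that violate (B) may also converge.

## 6 Analysis of the Full System

We first make no assumption on the covariance. Stages can then be saved only by raising the degree in proportion.

**Theorem 2.** *On $\mathcal C_\infty$, every direct procedure of degree $d$ needs at least $N/(8d+6)$ stages. There is one with at most $2\lceil N/d\rceil$ stages whose maps are strongly monotone for each consistent $\Sigma$.* See Appendices A.5 and A.7.

In particular, a single stage requires degree $\Omega(N)$.

### 6.1 Learning a Well-Conditioned Covariance

A bound on the spectrum makes any number of stages possible. The cost now appears in the condition number.

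**Theorem 3.** *For every $d$ there is $\kappa_d$ such that, for $\kappa_d\le\kappa<\infty$, every direct $s$-stage procedure of degree $d$ on $\mathcal C_\kappa$ satisfies*

$$\chi\ \ge\ \kappa^{\frac{N}{32(d+2)s}-1}.$$

*For every finite $\kappa\geq1$ and every $s$, there is a direct $s$-stage procedure of degree one with strongly monotone maps and*

$$\chi\le(6\kappa)^{4\lceil N/s\rceil}.$$

See Appendices A.5 and A.8.

The lower bound is witnessed by a very easy instance. The learner has the identity generator and zero discriminator, and the true generator differs from the identity by $1/10$ in one entry. The field must be exponentially small there in order to satisfy (B) on other data.

Some lower bound on $\kappa$ is necessary.

**Proposition 1.** *On $\mathcal C_{1.01}$, there is a strongly monotone direct procedure with $s=d=1$ and $\chi\le20$ in every dimension.* See Appendix A.9.

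### 6.2 Learning the Variance First

The algorithm of [9] learns the variances before the rows, and Theorems 1–3 do not cover this extra information. The exponential cost persists with it.

**Theorem 4.** *For every $d$ there are $\kappa_d$ and $c_d>0$ such that, for $\kappa\ge\kappa_d$, every variance-first $s$-stage procedure of degree $d$ on $\mathcal C_\kappa$ satisfies*

$$\chi\ \ge\ c_d\,2^{c_dN/s}.$$

*The upper bound of Theorem 3 also holds for variance-first procedures.* See Appendices A.5 and A.8.

The proof uses only covariances with unit diagonal. Sorting the dimensions by variance, as suggested in [9], therefore cannot avoid the bound.

**Corollary 1.** *Let $\Gamma$ be the lower bound in Theorem 3 or 4. Suppose the procedure uses monotone maps on closed domains, with $L<\infty$. For some stage, consistent covariance and starting point, projected extragradient with exact evaluations and step sizes at most $1/L$ needs at least $\Gamma/4$ iterations to halve its distance to equilibrium.* See Appendix A.6.

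**Corollary 2.** *Fix $d$ and a finite $\kappa\ge\kappa_d$. Every procedure of either kind has an input on which the condition numbers $\chi_1,\chi_2,\ldots$ of its stages satisfy*

$$\sum_h(1+\log\chi_h)=\Omega(N).$$

*The row stages of [9] attain $\mathcal O(N)$.* See Appendix A.5.

Thus any guarantee that adds up costs over stages retains a factor $N$, even if it charges only logarithmically for conditioning.

A change of inner product does not remove this factor. Suppose (B) holds for $\langle\cdot,M\cdot\rangle$, where $M\succ0$ depends only on the history. Then our results apply to $MF$. The stage bounds are unchanged, and the conditioning bounds hold for the product of the condition numbers of $F$ and $M$.

**Table 1.** Summary of results. The last two rows fix $d$ and assume $\kappa_d\le\kappa<\infty$.

| Procedure | Data | Quantity | Lower bound | Upper bound |
|---|---|---|---|---|
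| Direct, affine, strictly monotone | $\mathcal C_\infty$ | $s$ | $N-1$ | $N$ |
| Direct, degree $d$ | $\mathcal C_\infty$ | $s$ | $N/(8d+6)$ | $2\lceil N/d\rceil$ |
| Direct, one stage | $\mathcal C_{1.01}$ | $\chi$ | $1$ | $20$ |
| Direct, $s$ stages | $\mathcal C_\kappa$ | $\chi$ | $\kappa^{\Omega(N/s)-1}$ | $(6\kappa)^{4\lceil N/s\rceil}$ |
| Variance-first, $s$ stages | $\mathcal C_\kappa$ | $\chi$ | $c_d2^{c_dN/s}$ | $(6\kappa)^{4\lceil N/s\rceil}$ |

## 7 Conclusion

Among procedures built from fixed-degree maps that satisfy (B) with dimension-free conditioning, the number of stages used by Gemp and Mahadevan is optimal up to a constant factor. Stages can be merged, but the condition number then grows exponentially in the number merged.

The constants in our exponents do not match, and we have not determined the optimal dependence on $\kappa$ in Theorem 4. It would also be interesting to locate the value of $\kappa$ at which dimension-free one-stage training stops being possible.

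## 8 Acknowledgments

Several ingredients are borrowed. The row loss in Appendix A.2 is Huber's concomitant scale objective [11, 18]. Chow and Patel [4] exploit the triangular dependence of factorization equations in order to solve them simultaneously, and the geometric weighting in Appendix A.8 is a standard device for such hierarchical systems (see, e.g., [16]). Triangular matrices that are nearly singular without a small diagonal entry, used in Appendix A.3, are classical [12]. Obtaining an obstruction by averaging over data distributions is familiar from elicitation [3, 15].

## A Appendix

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator norm, the Frobenius norm and the largest absolute entry. We set $\mu=0$ in all lower bounds.

### A.1 Regular Quasimonotone Maps Satisfy (B)

Quasimonotonicity means that $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. If (B) fails at $x$, the premise holds for every $y$ near $x^*$. Let $J$ be the invertible Jacobian at $x^*$, and take $y=x^*+\eta J^{-1}(x-x^*)$. For small $\eta>0$,

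$$\langle F(y),y-x\rangle=-\eta\|x-x^*\|^2+o(\eta)<0,$$

a contradiction. ∎

### A.2 Affine Maps Need $N-1$ Stages

**Lower bound.** Run the procedure on $\Sigma=I$. For $j\le N-1$, let $g(j)$ be the first stage that trains an off-diagonal entry with both indices at least $j$. The function $g$ is nondecreasing, so if $s\le N-2$, then $g(j)=g(j+1)$ for some $j$. That stage trains an entry $(i,l)$ with $j<l<i$, and neither $(l,j)$ nor $(i,j)$ has been learned before it. Hence $BB^\top$ is consistent for every

$$B=I+\alpha e_le_j^\top+\beta e_ie_j^\top+\gamma e_ie_l^\top.$$

Let $x_0=x^*(I)$. The vector $-F(x_0;\Sigma)$ is linear in $\Sigma-I$. For an entry $e\in T$, let $q_e$ be the coefficient of $\Sigma_e$ in its component $e$. Put $q_e=0$ for $e\notin T$.

The entries of $BB^\top-I$ at $(l,j),(i,j),(i,l),(l,l),(i,i)$ are $\alpha,\ \beta,\ \alpha\beta+\gamma,\ \alpha^2,\ \beta^2+\gamma^2$. Its other lower triangular entries vanish.

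For $\gamma\ne0$, strict monotonicity makes (B) strict at $x_0$. Average this inequality over the four substitutions $(\alpha,\beta,\gamma)\mapsto(\xi\alpha,\zeta\beta,\xi\zeta\gamma)$ with $\xi,\zeta=\pm1$. This leaves

$$q_{lj}\alpha^2+q_{ij}\beta^2+q_{il}\gamma(\alpha\beta+\gamma)>0.$$

Taking $\alpha=\beta=0$ gives $q_{il}>0$. Taking $\alpha=\beta=t$, $\gamma=-t^2/2$ and $t\to\infty$ gives $q_{il}\le0$, a contradiction.

**Upper bound.** Learn one row per stage. At row $i$, let $H$ be the known leading $(i-1)\times(i-1)$ block. The true row is $(z,p_*)$, where $z=H^{-1}\Sigma_{<i,i}$ and $p_*^2=\Sigma_{ii}-\|z\|^2$. On $p>0$, use the gradient of

$$f(a,p)=p+\frac{\Sigma_{ii}-2\langle a,z\rangle+\|a\|^2}{p}=p+\frac{p_*^2}{p}+\frac{\|a-z\|^2}{p}.$$

The first expression is affine in $\Sigma$. In the second, $p_*^2/p$ is strictly convex in $p$, and the last term is jointly convex and strictly convex in $a$ for fixed $p$. So $f$ is strictly convex, and its gradient vanishes at $(z,p_*)$. ∎

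### A.3 Nearly Equal Covariances with Different Factors

We treat both kinds of procedure together. Put $\omega=2d+2$ and use the following parameters.

| | Cell width $w$ | Scale $t$ | Buffer length $\lambda$ | Error $\varepsilon$ |
|---|---|---|---|---|
| Direct | $1$ | any $t\ge2$ | $2$ | $1/t$ |
| Variance-first | any $w\ge2$ | $1$ | $\omega w$ | $(3/4)^{w-1}$ |

Let $K$ be the $w\times w$ lower bidiagonal matrix with $K_{11}=1$, and with $K_{i,i-1}=4/5$ and $K_{ii}=3/5$ for $i\ge2$. Its rows have unit length. Put $r=\sigma_{\min}(K)/10\le1/10$.

Let $n=\lfloor N/w\rfloor$, and divide the first $nw$ indices into $n$ consecutive *cells* of width $w$. Let $A_0$ be block diagonal, with $K$ on each cell and the identity on any remaining indices. Define

$$\Sigma_0=A_0A_0^\top,\qquad\Sigma[Z]=\Sigma_0+t^2Z.$$

For a union of cells $U$, let $\mathbb S_U$ be the space of symmetric matrices supported on $U\times U$, with zero diagonal in the variance-first case. Its coordinates are the entries in trainable positions. If $Z\in\mathbb S_U$ and $\Sigma[Z]\succ0$, then $\Sigma[Z]$ is a direct sum over $U$ and its complement. Consequently,

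$$\operatorname{chol}(\Sigma[Z])-A_0\ \text{ is supported on }U\times U.\tag{2}$$

A *window* is a nonempty union of at most $\omega$ cells, which need not be adjacent. A *buffer* for a window is a union of $\lambda$ cells that all precede it.

**Lemma 1.** *Suppose that $\kappa\ge t^{4d+8}$ in the direct case, or that $\kappa$ is sufficiently large in terms of $d$ and $w$ in the variance-first case.*

*(a) If $H$ is supported on trainable entries and $\|H\|_F\le r$, there is $\Sigma_H\in\mathcal C_\kappa$ whose factor agrees with $A_0+H$ on all trainable entries. In the variance-first case, $\Sigma_H$ has unit diagonal.*

*(b) Every window $U$ has a cube $\Omega_U\subset\mathbb S_U$ of half-width $\varrho=1/(10\omega w)$, whose center has entries in $[-1,1]$, such that $\Sigma[Z]\in\mathcal C_\kappa$ for all $Z\in\Omega_U$.*

*(c) Let $\bar U$ be the union of $U$ and a buffer, and let $Z\in\Omega_U$. Let $Y$ be $0$ or $\pm e_ie_l^\top/10$ with $i>l$ in $U$. Then there are a strictly lower triangular $V$ supported on $\bar U\times\bar U$ and matrices $Z_+,Z_-\in\mathbb S_{\bar U}$ with*

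$$\|V\|_{\max}\le1,\qquad\|Z_\pm-Z\|_{\max}\le\varepsilon,\qquad\Sigma[Z_\pm]\in\mathcal C_\kappa,$$

*such that $\operatorname{chol}(\Sigma[Z_\pm])$ agrees with $A_0+t(Y\pm V)$ on all trainable entries.*

*Proof in the direct case.* Here $A_0=I$. For (a), the singular values of $I+H$ lie in $[0.9,1.1]$. For (b), center the cube at $I_U/2$. Then $0.4I_U\preceq Z\preceq0.6I_U$ throughout the cube.

For (c), relabel the buffer as $1,2$ and the window as $3,\ldots,p+2$, where $p\le\omega$. The matrix $Z-YY^\top$ is positive definite on $U$. Let $v_3,\ldots,v_{p+2}$ be the columns of its Cholesky factor, so that $v_h$ is supported on rows at least $h$.

If $Y=0$, put each $v_h$ in column $h-2$ of $V$. Otherwise, put $v_h$ in column $h-2$ when $h\le l+1$, and in column $h-1$ when $h>l+1$. This leaves column $l$ empty. In both cases $V$ is strictly lower triangular, $VY^\top=0$, and $VV^\top=Z-YY^\top$.

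Thus $X_\pm=Y\pm V$ satisfies $X_\pm X_\pm^\top=Z$, and $\|V\|,\|X_\pm\|\le1$. The triangular matrices $B_\pm=I+tX_\pm$ have unit diagonal, and

$$B_\pm B_\pm^\top=\Sigma[Z_\pm],\qquad Z_\pm=Z+\frac{X_\pm+X_\pm^\top}{t}.$$

Since $X_\pm$ and $X_\pm^\top$ have disjoint supports, $\|Z_\pm-Z\|_{\max}\le1/t$. Finally, $\|B_\pm\|\le1+t$, and nilpotence of $X_\pm$ gives $\|B_\pm^{-1}\|\le\sum_{h=0}^{\omega+1}t^h\le t^{\omega+2}$. Since $2(\omega+2)=4d+8$, both covariances lie in $\mathcal C_\kappa$.

*Proof in the variance-first case.* For (a), adjust the diagonal of $A_0+H$ so that the rows have unit length. The off-diagonal part of each row has length at most $0.9$, and $\sqrt{1-x^2}$ is $3$-Lipschitz on $[0,0.9]$. The resulting matrix is therefore within $4r=0.4\,\sigma_{\min}(K)$ of $A_0$. Its singular values are bounded above and below in terms of $w$ alone.

For (b), let $p\le\omega w$ be the number of indices in $U$. Let $C_0$ be the restriction of $A_0$ to $U$, with every diagonal entry replaced by $1/5$. Then $\|C_0\|\le1$, and its rows have squared length at most $17/25$. Obtain $S_0$ from $C_0C_0^\top$ by raising every diagonal entry to one, so that

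$$S_0-C_0C_0^\top\succeq0.32I.$$

Center the cube at $S_0-\Sigma_0|_U$, which is a difference of two matrices with entries in $[0,1]$. For $Z\in\Omega_U$, the matrix $S=\Sigma[Z]|_U$ has unit diagonal and satisfies $\|S-S_0\|\le p\varrho\le0.1$. Hence $0.22I\preceq S\preceq pI$, which proves (b).

For (c), put $C=C_0+Y$. Since $\|CC^\top-C_0C_0^\top\|\le0.21$, we have $S-CC^\top\succeq0.01I$. Write

$$S-CC^\top=\sum_{h=1}^pv_hv_h^\top.$$

Every entry of every $v_h$ lies in $[-1,1]$, because the diagonal of this sum is at most one.

Let $z\in\mathbb R^w$ be a unit vector with $z_i$ proportional to $(-4/3)^i$. Then $Kz=z_1e_1$ and $|z_1|\le\varepsilon$. For $h\le p\le\lambda$, let $z^{(h)}$ be a copy of $z$ in the $h$th buffer cell, and put

$$V=\sum_{h=1}^pv_h(z^{(h)})^\top.$$

Obtain $B_\pm$ from $A_0$ by replacing its rows in $U$ with those of $C\pm V$. The vectors $z^{(h)}$ are orthonormal, so the $U\times U$ block of $B_\pm B_\pm^\top$ is $S$. The block between $U$ and the buffer is $\pm\sum_hv_h(A_0z^{(h)})^\top$, whose entries are at most $\varepsilon$ in absolute value. Apart from its transpose, all other blocks agree with $\Sigma_0$. So $Z_\pm=B_\pm B_\pm^\top-\Sigma_0$ has the required form.

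Each $B_\pm$ is a direct sum of triangular blocks of size at most $(\omega+\lambda)w$, with unit rows and diagonal entries at least $1/5$. Its norm and the norm of its inverse are therefore bounded in terms of $d$ and $w$. ∎

### A.4 Condition (B) Forces an Exponentially Flat Map

Assume the hypothesis of Lemma 1 and run the procedure on $\Sigma_0$. For $j\le n$, now let $g(j)$ be the first stage that trains any entry with both indices in cells $j,\ldots,n$. This function is nondecreasing. Define the *length* of a stage as the number of indices $j$ that $g$ maps to it. The lengths sum to $n$.

Fix a stage of length $\ell\ge1$, corresponding to $j=j_0,\ldots,j_0+\ell-1$, and put

$$k=\lfloor(\ell-1)/\lambda\rfloor.$$

No entry within cells $j_0,\ldots,n$ has been learned before this stage. From now on, all windows and buffers lie in these cells. By (2), the covariances in Lemma 1(b) and (c) are consistent.

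Let $x_0=x^*(\Sigma_0)$. Every $\Sigma_H$ with $H$ supported on $T$ is consistent, so $\mathcal X$ contains the closed ball $\mathbb B$ of radius $r$ about $x_0$.

The stage trains some entry within cells $j_0+k\lambda,\ldots,n$. Let $\Sigma'=\Sigma_H$, where $H$ equals $r$ in that entry and is zero elsewhere. Then $\|x_0-x^*(\Sigma')\|=r$. Also, $\Sigma'=\Sigma[Z']$, where $Z'$ is supported on at most two of those cells and $\|Z'\|_{\max}\le2$.

Let $\Lambda$ bound both the norm and the Lipschitz constant of $F(\cdot;\Sigma)$ on $\mathbb B$, for $\Sigma=\Sigma'$ and for every $\Sigma[Z]$ with $Z$ in one of the cubes $\Omega_U$.

**Lemma 2.** *There is $C_d$, depending only on $d$, such that the following holds with $P=(2w)^{C_d}$. If $P\varepsilon\le\rho\le1/2$, then*

$$\|F(x_0;\Sigma')\|\le\frac{P\Lambda t}{r}\,\rho^{k/2}.$$

*Proof.* Write $\lesssim$ for inequality up to a factor $(2w)^{C}$, where $C$ depends only on $d$. We take $P$ larger than the finitely many such factors below.

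Choose a unit vector $u$ with $\langle F(x_0;\Sigma'),u\rangle=\|F(x_0;\Sigma')\|$. It may have discriminator components. For $0<\delta\le r$ and $\sigma=\pm1$, put $x_\sigma=x_0+\sigma\delta u$. Define the polynomials

$$f_0^\sigma(Z)=\sigma\delta\,\langle F(x_\sigma;\Sigma[Z]),u\rangle,\qquad f_{il}^\sigma(Z)=t\,F_{il}(x_\sigma;\Sigma[Z])\quad(i>l),$$

with $f_{il}^\sigma=0$ when $(i,l)\notin T$.

For $j\ge j_0$, restrict $Z$ to cells $j,\ldots,n$. Let $c_j$ be the largest absolute coefficient among the restrictions of $f_0^\sigma$ and of those $f_{il}^\sigma$ with $i,l$ in these cells, over both signs $\sigma$.

**Step 1: Windows control the coefficients.** A monomial involves at most $2d$ indices. Together with $i$ and $l$, it therefore fits in a window. We claim that

$$c_j\lesssim\max_U\ \sup_{Z\in\Omega_U}\ \max\big\{|f_0^\sigma(Z)|,\ |f_{il}^\sigma(Z)|:\ \sigma=\pm1,\ i>l\text{ in }U\big\},\tag{3}$$

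where $U$ ranges over windows in cells $j,\ldots,n$.

To see this, let a polynomial of degree at most $d$ on $\mathbb S_U$ be bounded by $M$ on $\Omega_U$. Each Taylor coefficient at the center involves at most $d$ variables. Equivalence of norms on polynomials of degree at most $d$ in $d$ variables bounds it by $\mathcal O_d(\varrho^{-d}M)$. There are at most $(1+\omega^2w^2)^d$ such coefficients. On expanding about zero, each contributes at most $2^d$ times its size to any coefficient. This proves (3). In particular,

$$c_{j_0}\lesssim t\Lambda.\tag{4}$$

**Step 2: Each buffer gains a factor $\varepsilon$.** Let $U$ be a window in cells $j+\lambda,\ldots,n$, with cells $j,\ldots,j+\lambda-1$ as its buffer. Take $Z,Y,V,Z_\pm$ as in Lemma 1(c). Condition (B) at $x_\sigma$, for the covariance $\Sigma[Z_\pm]$, reads

$$f_0^\sigma(Z_\pm)-\sum_{i>l}(Y\pm V)_{il}\,f_{il}^\sigma(Z_\pm)\ge0.\tag{5}$$

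Only indices in $\bar U$ occur here, and there are at most $(\omega+\lambda)w$ of them. On $\mathbb S_{\bar U}$, every polynomial in (5) has coefficients bounded by $c_j$. The entries of $Z$ and $Z_\pm$ lie in $[-3,3]$. Replacing $Z_\pm$ by $Z$ thus changes the left side by at most some $\eta\lesssim\varepsilon c_j$.

After this replacement, averaging the two inequalities cancels $V$ and gives

$$f_0^\sigma(Z)-\sum_{i>l}Y_{il}f_{il}^\sigma(Z)\ge-\eta.$$

The permitted choices of $Y$ now yield

$$f_0^\sigma(Z)\ge-\eta,\qquad\tfrac1{10}|f_{il}^\sigma(Z)|\le f_0^\sigma(Z)+\eta\quad(i>l\text{ in }U).\tag{6}$$

On the other hand, the Lipschitz bound gives

$$f_0^{+}(Z)+f_0^{-}(Z)=\delta\,\langle F(x_+;\Sigma[Z])-F(x_-;\Sigma[Z]),u\rangle\le2\Lambda\delta^2.$$

Together with (6), this implies $|f_0^\sigma(Z)|\le\eta+2\Lambda\delta^2$ and $|f_{il}^\sigma(Z)|\le20(\eta+\Lambda\delta^2)$. By (3),

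$$c_{j+\lambda}\lesssim\varepsilon c_j+\Lambda\delta^2.\tag{7}$$

**Step 3: Iteration.** The multiplier of $c_j$ in (7) is at most $P\varepsilon\le\rho\le1/2$. Starting from (4) and summing a geometric series, we obtain

$$c_{j_0+k\lambda}\lesssim\Lambda(t\rho^k+\delta^2).$$

Since $Z'$ has bounded entries and is supported on at most two of the cells $j_0+k\lambda,\ldots,n$,

$$\delta\|F(x_0;\Sigma')\|\le f_0^+(Z')+\Lambda\delta^2\lesssim\Lambda(t\rho^k+\delta^2).$$

Taking $\delta=r\rho^{k/2}$ proves the lemma. ∎

### A.5 Proofs of the Lower Bounds

**Theorem 2.** Suppose a stage has length $\ell\ge8d+7$, so that $k\ge4d+3$. The stage, the point $x_0$, the ball $\mathbb B$ and the covariance $\Sigma'$ do not depend on $t$.

Consider $F(x;I+E)$ as a polynomial in symmetric matrices $E$ supported on the indices $j_0,\ldots,N$. All sufficiently small $E$ give consistent covariances. By interpolation, each coefficient is a fixed finite linear combination of maps $F(\cdot;\Sigma)$ with $\Sigma$ consistent. Each coefficient is therefore bounded and Lipschitz on the compact ball $\mathbb B$. So we may take $\Lambda=\mathcal O(t^{2d})$ as $t\to\infty$, with a constant depending on the map.

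Lemma 2 with $\rho=P/t$ gives

$$\|F(x_0;\Sigma')\|=\mathcal O\big(t^{2d+1-k/2}\big)\longrightarrow0.$$

Thus $x_0\ne x^*(\Sigma')$ is a second zero, contrary to the definition of a stage. Every length is therefore at most $8d+6$. Since the lengths sum to $N$, we get $s\ge N/(8d+6)$. ∎

**A bound for each stage.** Suppose that $L<\infty$, since otherwise the condition number is infinite. For each covariance in the definition of $\Lambda$, the difference $x^*(\Sigma)-x_0$ has at most $(\omega w)^2$ nonzero entries, each at most $2t$ in absolute value. As $F(x^*(\Sigma);\Sigma)=0$, we may take $\Lambda=3\omega wtL$. Lemma 2 then gives

$$\frac mL\ \le\ \frac{\|F(x_0;\Sigma')\|}{L\,\|x_0-x^*(\Sigma')\|}\ \le\ \frac{3\omega wP\,t^2}{r^2}\,\rho^{k/2}.\tag{8}$$

**Theorem 3.** Put $t=\kappa^{1/(4d+8)}$ and $\rho=t^{-1/2}$. For $\kappa$ large in terms of $d$, we have $P/t\le\rho\le1/2$ and $3\omega P/r^2\le t$. The right side of (8) is then at most $t^{3-k/4}$.

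Some stage has $\ell\ge N/s$, and hence $k\ge N/(2s)-1$. Therefore

$$\chi\ge t^{\frac N{8s}-\frac{13}4}\ge\kappa^{\frac{N}{32(d+2)s}-1}.\qquad∎$$

**Theorem 4.** Choose $w=w(d)$ so large that $(2w)^{C_d}(3/4)^{w-1}\le1/2$. Take $\rho=1/2$, and choose $\kappa_d$ as in Lemma 1. The right side of (8) is $\mathcal O_d(2^{-k/2})$.

If $N\ge w$, some stage has $\ell\ge\lfloor N/w\rfloor/s$, and hence $k\ge N/(w\lambda s)-2$. This proves the bound. For $N<w$, decrease $c_d$ until the claimed bound is at most one, which suffices because $m\le L$. ∎

**Corollary 2.** In both cases, (8) shows that a stage of length $\ell_h\ge1$ has $\log\chi_h\ge c\ell_h-C$, for constants $c>0$ and $C\ge1$ independent of $N$. Since $\chi_h\ge1$, it follows that $1+\log\chi_h\ge c\ell_h/C$. The lengths sum to $\lfloor N/w\rfloor$, which gives the lower bound.

A row stage of [9] uses a constant multiple of $a\mapsto H^\top(Ha-\Sigma_{<i,i})$, where $HH^\top=\Sigma_{<i,<i}$. Its condition number is at most $\kappa^2$, and there are $N-1$ such stages. ∎

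### A.6 Extragradient Takes Exponentially Many Steps

An extragradient step for $F$ is $x\mapsto\Pi\big(x-\gamma F(\Pi(x-\gamma F(x)))\big)$, where $\Pi$ projects onto $\mathcal X$. We use the following standard fact [14; 5, Chapter 12]. If $F$ is monotone and $L$-Lipschitz on a closed convex set and $0<\gamma\le1/L$, this step does not increase the distance to any zero of $F$.

Corollary 1 is trivial if $\Gamma\le1$. Otherwise, take the stage selected in Appendix A.5 and put $v=F(x_0;\Sigma')$. By (8), $\|v\|\le Lr/\Gamma$.

The map $F(\cdot;\Sigma')-v$ is monotone and vanishes at $x_0$, so its extragradient step does not increase the distance to $x_0$. From any point, the step for $F(\cdot;\Sigma')$ differs from that step by at most $\gamma(1+\gamma L)\|v\|\le2r/\Gamma$.

Starting at $x_0$, the iterate after $\tau$ steps is therefore within $2\tau r/\Gamma$ of $x_0$. The equilibrium is at distance $r$, so halving that distance requires $\tau\ge\Gamma/4$. ∎

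### A.7 A Degree-$d$ Procedure with $2\lceil N/d\rceil$ Stages

Process the columns in consecutive groups of at most $d$. Subtract the outer products of the known columns from $\Sigma$, and restrict to the remaining indices. The resulting matrix $S$ is affine in $\Sigma$. For consistent $\Sigma$, its Cholesky factor $A^*$ is the remaining part of the generator.

Renumber the indices from one. Let $D_j$ be the $j$th leading principal minor of $S$, with $D_0=1$. Let $M_{ij}$ be the minor on rows $1,\ldots,j-1,i$ and columns $1,\ldots,j$. The Schur complement formula gives

$$D_j=D_{j-1}(A^*_{jj})^2,\qquad M_{ij}=D_{j-1}A^*_{jj}A^*_{ij}.$$

Learn the group's diagonal entries in one stage, on the positive orthant, and its other entries in a second stage. Use the maps

$$F_{jj}=D_{j-1}A_{jj}-\frac{D_j}{A_{jj}},\qquad F_{ij}=D_{j-1}A^*_{jj}A_{ij}-M_{ij}\quad(i>j).$$

In the second stage, $A^*_{jj}$ is part of the history. Both maps have degree at most $d$ and vanish at the true entries. Each component depends only on its own variable, with derivative bounded below by a positive constant. Both maps are therefore strongly monotone. ∎

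### A.8 Geometric Weights Give Strongly Monotone Stages

**Lemma 3.** *Let $0<\alpha\le\beta$, and let $\Phi=(\Phi_1,\ldots,\Phi_p)$ be a $\beta$-Lipschitz map with $p$ blocks. Suppose that, for all $x,x'$ and $h=x-x'$,*

$$\langle\Phi_i(x)-\Phi_i(x'),h_i\rangle\ge\alpha\|h_i\|^2-\beta\|h_i\|\,\|h_{<i}\|.$$

*Put $\theta=\alpha/(3\beta)$. Then the map with blocks $F_i=\theta^{2(i-1)}\Phi_i$ is strongly monotone, and the ratio of its Lipschitz constant to its modulus is at most $(3\beta/\alpha)^{2p}$.*

*Proof.* Let $Q=\sum_i\theta^{2(i-1)}\|h_i\|^2$. Since $\theta\le1/3$,

$$\sum_i\theta^{2(i-1)}\|h_{<i}\|^2\le\frac{\theta^2}{1-\theta^2}\,Q\le\frac{\alpha^2}{8\beta^2}\,Q.$$

Cauchy–Schwarz gives $\langle F(x)-F(x'),h\rangle\ge\alpha Q/2\ge(\alpha/2)\theta^{2p-2}\|h\|^2$. The map $F$ is also $\beta$-Lipschitz, and the bound follows. ∎

Divide the columns into at most $s$ consecutive groups of at most $\nu=\lceil N/s\rceil$ columns. In each stage, let $A$ consist of the known columns, the current columns and zeros in the later columns. For each trainable entry in a current column, put

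$$\Phi_{ij}=(AA^\top-\Sigma)_{ij}.$$

This is the discriminator's component of the original field. It involves only columns up to $j$, so it vanishes at the true entries. For two such matrices, with $H=A-A'$ and $C=(A+A')/2$,

$$AA^\top-A'A'^\top=HC^\top+CH^\top.\tag{9}$$

**Direct procedures.** Use the convex domain on which $\|A\|\le\sqrt\kappa$ and the current diagonal entries are at least $1/\sqrt\kappa$. It contains every consistent equilibrium. Order the variables by column, with each diagonal entry as one block and the entries below it as the next.

On a block $h_i$ belonging to column $j$, the right side of (9) is $2C_{jj}h_i$ (diagonal block) or $C_{jj}h_i$ (off-diagonal block), plus the corresponding entries of $H'C^\top+CH'^\top$. Here $H'$ retains only the earlier blocks of $H$. So Lemma 3 applies with $\alpha=\kappa^{-1/2}$, $\beta=2\sqrt\kappa$ and $p\le2\nu$. This gives $\chi\le(6\kappa)^{4\nu}$.

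**Variance-first procedures.** Use the convex domain on which the strictly lower part of $A$ has norm at most $2\sqrt\kappa$. It again contains every consistent equilibrium. Define the diagonal of the known and current columns by

$$A_{jj}=\max\Big\{\Sigma_{jj}-\sum_{l<j}A_{jl}^2,\ \kappa^{-1}\Big\}^{1/2}.$$

The values $\Sigma_{jj}$ in this formula come from the history, so the map still has degree one. We have $\|A\|\le3\sqrt\kappa$, and $A_{jj}$ is a $\kappa$-Lipschitz function of the rest of its row.

Use one block per column. On block $j$, (9) equals $C_{jj}h_j$ plus entries of $H'C^\top+CH'^\top$, where $H'$ retains the columns before $j$ and the entry $(j,j)$. The Lipschitz bound on the diagonal gives $\|H'\|_F\le2\kappa\|h_{<j}\|$ and $\|H\|_F\le2\kappa\|h\|$. So Lemma 3 applies with $\alpha=\kappa^{-1/2}$, $\beta=12\kappa^{3/2}$ and $p\le\nu$. This gives $\chi\le(36\kappa^2)^{2\nu}=(6\kappa)^{4\nu}$. ∎

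### A.9 One Well-Conditioned Stage for Nearly Isotropic Data

Let $\kappa=1.01$ and $\mathcal A=\operatorname{chol}(\mathcal C_\kappa)$. Let $\pi$ be the orthogonal projection onto lower triangular matrices, and define $F_0(A)=\pi((AA^\top-I)A)$ on $\mathcal A$.

For $A,A'\in\mathcal A$, take $H$ and $C$ as in (9), and put

$$E=AA^\top-A'A'^\top,\qquad M=\tfrac12(AA^\top+A'A'^\top)-I.$$

Along the segment between the two covariances, the factor $B$ satisfies $\dot B=B\,\Psi(B^{-1}EB^{-\top})$, where $\Psi$ takes the lower triangle and halves its diagonal. For symmetric $X$, we have $\|\Psi(X)\|_F\le\|X\|_F/\sqrt2$. The segment stays in $\mathcal C_\kappa$, so integration gives $\|H\|_F\le\kappa^{3/2}\|E\|_F/\sqrt2$.

We also have $F_0(A)-F_0(A')=\pi(EC+MH)$ and $\|M\|\le0.01$. By (9), $\langle EC,H\rangle=\|E\|_F^2/2$ and $\|EC\|_F\le2\kappa\|H\|_F$. Hence

$$\langle F_0(A)-F_0(A'),H\rangle\ge(\kappa^{-3}-0.01)\|H\|_F^2\ge0.96\|H\|_F^2,$$

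$$\|F_0(A)-F_0(A')\|_F\le2.03\|H\|_F.$$

It follows that $R(A)=A-F_0(A)/5$ is $0.9$-Lipschitz on $\mathcal A$, since $1-2(0.96)/5+(2.03/5)^2<0.81$.

Kirszbraun's theorem [13] states that a Lipschitz map from any subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $R$ in this way to all lower triangular matrices, and set

$$F(A;\Sigma)=5\big(A-R(A)\big)-\pi\big((\Sigma-I)A\big).$$

This map is affine in $\Sigma$. For $\Sigma\in\mathcal C_\kappa$, it is $9.51$-Lipschitz and strongly monotone with modulus $0.49$. On $\mathcal A$ it equals $\pi((AA^\top-\Sigma)A)$, so it vanishes at $\operatorname{chol}(\Sigma)$. Thus $\chi\le9.51/0.49<20$. ∎
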